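\documentclass[a4paper,11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\begin{center}
\LARGE High-Confidence Fixed-Width Intervals for a Common Mean Vector and the Price of Unknown Covariance Matrices
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Independent sources share a mean $\mu\in\R^p$. Each holds $n$ observations, which are symmetric about $\mu$ and not contained in a hyperplane, and each has its own unknown distribution. Put $m=n-p-1$. For $m\ge1$ we give an estimator without tuning parameters which obeys oracle inequalities with exponential tails and absolute constants, in any dimension and for arbitrarily different covariance matrices. From it we construct a multistage fixed-width interval for a projection of $\mu$ whose error probability never exceeds $\alpha$. We then determine the cost of not knowing the covariances when the sources are drawn from a population with integrable inverse scatter matrices, the width is small and fixed, and $\alpha\to0$. In the worst case over Gaussian populations, a source is worth exactly $\max(m,0)$ observations of known covariance. In the worst case over symmetric populations with finite covariances, and for $m\ge1$, it is worth $(1+O(m^{-1/2}))\,m^2/n$ observations. One procedure attains $m$ and $m^2/n$, respectively, up to an arbitrarily small relative loss. The lower bounds hold for all sequential procedures.
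\end{abstract}

\textit{Keywords:} Common mean, distributed data, heteroscedasticity, high-dimensional data, Neyman--Scott problem, sequential sampling

\section{Introduction}

We study fixed-width confidence intervals for a projection $w^\top\mu$ of a mean vector shared by many data sources, such as machines, laboratories or the nodes of a network. Source $i$ holds $n$ observations in $\R^p$ with unknown covariance matrix $\Sigma_i$. These matrices may differ by arbitrary factors and in arbitrary directions, and $n$ may be too small to estimate any of them accurately. If they were known, one would use generalized least squares (GLS). We ask how many more sources have to be queried because they are not.

The question is suggested by Chang and Steland \cite{CS}. With distributed data in mind, they examined two-stage procedures in the tradition of \cite{Stein} and \cite{CR} under high-confidence asymptotics, where the half-width $d$ is fixed and $\alpha\to0$; see also \cite{SW} and \cite{DBJ} for this limit. They treated projections of high-dimensional data and the common mean of two samples as separate applications. Their method needs a consistent variance estimator, and a rough guess of the scale from three observations only sets the size of the first stage. Their coverage result says that the coverage probability minus $1-\alpha$ tends to zero, which does not bound the error probability by $\alpha$. Here we require that bound, and we ask what can be done if a rough guess of its covariance is all that a source ever provides.

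For two Gaussian samples, common mean estimation goes back to \cite{GD}, and the multivariate case was studied in \cite{Loh}. For many univariate Gaussian samples it is the first example of Neyman and Scott \cite{NS}. The estimating equation of Bartlett \cite{Bartlett} has asymptotic efficiency $(n-2)/n$ in that example, so for $p=1$ the Gaussian constant found below is a classical one. Randomly drawn variances were considered in \cite{Lindsay}, and least squares with weights estimated from replicates in \cite{FR} and \cite{CC}. These many-sample results concern limit distributions. Finite-sample bounds for arbitrary variances have been developed for one observation per source, see \cite{CDKL}, \cite{PJL}, \cite{DLLZ}, \cite{CV} and \cite{HSS}. With one observation, the known-variance rate can nearly be reached for spherical covariances and $p\ge2$, see \cite{CV}, whereas general covariances force polynomial losses, see \cite{DKLP}. The survey \cite[Section 3.4.3]{Maleki} discusses heteroscedastic models among the open directions of high-dimensional statistics.

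This paper makes three contributions. Throughout, $m=n-p-1$, and the observations of a source are symmetric about $\mu$ and do not lie in a hyperplane.

First, for $m\ge1$ we prove oracle inequalities at every confidence level. For $k$ Gaussian sources, the error $\Delta$ of our estimator satisfies
\[
\sum_{i=1}^k\min\{1,\Delta^\top\Sigma_i^{-1}\Delta\}\le C\,\frac{p\log n+\log(1/\alpha)}{n-p-1}
\]
with probability at least $1-\alpha$. The constant is absolute, so neither $k$ nor any condition number enters. This follows from an inequality which needs no moments at all.

Second, for $m\ge1$ we construct distribution-free confidence intervals for $w^\top\mu$ and a multistage fixed-width procedure. Their error probability is at most $\alpha$ in finite samples.

Third, we identify the price of the unknown covariances. Let the sources be drawn from a population with integrable inverse scatter matrices, let $d$ be small, and let $\alpha\to0$. The best efficiency relative to GLS which can be guaranteed over Gaussian populations is $m/n$. Thus exactly $p+1$ observations per source are lost, and no positive efficiency can be guaranteed if $n\le p+1$. Over all symmetric populations with finite covariances, the best guaranteed efficiency for $m\ge1$ is $(m/n)^2$, up to a factor $1+O(m^{-1/2})$. If $n\to\infty$ and $p/n\to\varrho<1$, the two efficiencies therefore tend to $1-\varrho$ and $(1-\varrho)^2$.

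Several ideas are borrowed. Minimizing the supremum of a bounded antisymmetric test statistic is the principle of $\rho$-estimation \cite{BBS}. The score in Section~\ref{SecProj} is the matrix form of Bartlett's score, and the identity which produces $n-p-1$ is a sign-change version of the one behind the Efron--Morris estimator \cite{EM}. Bounds like (\ref{heavy}) appear in work on Tukey regression \cite{CWW}. We do not treat skewed errors, we do not optimize absolute constants, and we do not claim that the estimator of Section~\ref{SecEst} can be computed quickly for large $p$.

Section~\ref{SecEst} introduces the estimator and proves the oracle inequalities. Section~\ref{SecProj} constructs intervals for a projection. The fixed-width procedure and the lower bounds are given in Section~\ref{SecFW}. Each section ends with its proofs.

\section{Nonparametric estimation of a common mean vector}
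\label{SecEst}

Source $i=1,\dots,k$ holds the sample $X_{i1},\dots,X_{in}\in\R^p$. Put $m=n-p-1$ and $\nu=m+2$, and define the scatter matrices
\[
W_i(\theta)=\sum_{j=1}^n(X_{ij}-\theta)(X_{ij}-\theta)^\top,\qquad W_i=W_i(\mu).
\]
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\preceq$ for the order of symmetric matrices. The letter $C$ denotes absolute constants, which may change from line to line.

\medskip\noindent
\textbf{Assumption (S):} The samples are independent. For each $i$, the law of $(X_{i1}-\mu,\dots,X_{in}-\mu)$ is unchanged if any of these vectors are multiplied by $-1$.

\medskip\noindent
\textbf{Assumption (G):} Almost surely, no sample is contained in an affine hyperplane.

\medskip
Both assumptions hold for independent i.i.d.\ samples of size $n>p$ from arbitrary densities which are centrally symmetric about $\mu$. Under (G), all $W_i(\theta)$ are invertible.

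\subsection{The estimator and its oracle inequalities}

To compare two candidates $\theta\ne\vartheta$, put $v=\vartheta-\theta$, $R_i(\theta;v)=1/(v^\top W_i(\theta)^{-1}v)$ and
\[
g_i(\theta,\vartheta)=\frac{R_i(\theta;v)-R_i(\vartheta;v)}{R_i(\theta;v)+R_i(\vartheta;v)+2\nu},\qquad G(\theta,\vartheta)=\sum_{i=1}^k g_i(\theta,\vartheta),
\]
with $g_i(\theta,\theta)=0$. The function $G$ is continuous and antisymmetric, and positive values speak for $\vartheta$. Let $\wt\mu$ be any measurable choice with
\begin{equation}\label{defest}
\sup_\vartheta G(\wt\mu,\vartheta)\le\inf_\theta\sup_\vartheta G(\theta,\vartheta)+\frac1n .
\end{equation}
This estimator does not depend on the confidence level.

\begin{theorem}\label{ThOracle}
Let $n\ge p+2$, assume (S) and (G), and put $\Delta=\wt\mu-\mu$. For all $k\ge1$ and $x>0$, each of the following inequalities holds with probability at least $1-e^{-x}$.
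\begin{itemize}
\item[(i)] Without further assumptions,
\[
\sum_{i=1}^k\min\{1,\,m\,\Delta^\top W_i^{-1}\Delta\}\le C\,\frac{p\log n+x}{m}.
\]
\item[(ii)] If $E(W_i)\preceq n\Sigma_i$ for positive definite matrices $\Sigma_i$, then
\[
\sum_{i=1}^k\min\Bigl\{1,\,\frac{m^2}{n}\,\Delta^\top\Sigma_i^{-1}\Delta\Bigr\}\le C\,(p\log n+x).
\]
\item[(iii)] If the $i$th sample is i.i.d.\ $N(\mu,\Sigma_i)$ for each $i$, then
\[
\sum_{i=1}^k\min\{1,\,\Delta^\top\Sigma_i^{-1}\Delta\}\le C\,\frac{p\log n+x}{m}.
\]
\end{itemize}
\end{theorem}

\begin{remark}\label{RemShare}
If nonnegative numbers $q_i$ satisfy $q_i\le h\sum_lq_l$ for all $i$, then
\begin{equation}\label{share}
\sum_i\min\{1,q_i\}\ge\frac{\sum_iq_i}{\max\{1,h\sum_iq_i\}}=\min\Bigl\{\sum_iq_i,\frac1h\Bigr\}.
\end{equation}
Let $K=\sum_i\Sigma_i^{-1}$, and let $h$ be the least number with $\Sigma_i^{-1}\preceq hK$ for all $i$. If the right side of (iii) is below $1/h$, then (iii) gives $m\,\Delta^\top K\Delta\le C(p\log n+x)$. For comparison, the error of GLS satisfies $n\,\Delta^\top K\Delta\sim\chi^2_p$.
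\end{remark}

\subsection{Proofs}

Let $\mu=0$. By (S) we may write $X_{ij}=\varepsilon_{ij}U_{ij}$, where the $\varepsilon_{ij}$ are independent random signs which are independent of the $U_{ij}$. Let $U_i$ be the $n\times p$ matrix with rows $U_{ij}^\top$, so that $W_i=U_i^\top U_i$. Expectation over the signs is denoted by $E_\varepsilon$. The first lemma is where the threshold $n=p+2$ appears.

\begin{lemma}\label{LemPoint}
Let $n\ge p+2$, fix a source and $v\neq0$, and put $q=v^\top W^{-1}v$, $u=\nu q$, $\delta=u/(1+u)$ and $g=g(0,v)$. For an absolute constant $\lambda\in(0,1)$,
\[
E_\varepsilon g\le-\frac{mq}{2(1+2u)}\le-\frac{\delta}{12},\qquad E_\varepsilon e^{\lambda\nu g}\le e^{-\lambda\nu\delta/24}.
\]
\end{lemma}

\begin{proof}
Let $Q=UW^{-1}U^\top$ and $r=UW^{-1}v$. Then $|r|^2=q$, and $\Pi=I-Q+rr^\top/q$ is an orthogonal projection of rank $\nu$. Put
\[
b=\varepsilon^\top r,\qquad Y=\varepsilon^\top\Pi\varepsilon,\qquad\text{so that}\qquad b^2\le qY.
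\]
These quantities do not change under linear changes of coordinates, so let $v$ be the first unit vector, and let $y$ be the first column of $U$. Then $\Pi$ projects onto the orthogonal complement of the other columns, and $r=q\,\Pi y$. The reciprocal of a diagonal entry of an inverse Gram matrix is a residual sum of squares. Hence $R(0;v)=|\Pi y|^2=1/q$ and $R(v;v)=|\Pi(y-\varepsilon)|^2=(1-2b+qY)/q$. With $A=2+2u+qY$ we obtain
\begin{equation}\label{gform}
g=\frac{2b-qY}{A-2b}=\frac{\omega}{1-\omega},\qquad\omega=\frac{2b-qY}{2(1+u)}\le\frac12 .
\end{equation}

Replacing $\varepsilon$ by $-\varepsilon$ changes the sign of $b$ and preserves $Y$. Also, $A^2-4b^2\ge A^2-4qY\ge(2+2u)^2\ge4(1+2u)$. Therefore
\[
E_\varepsilon g=E_\varepsilon\frac{4b^2-qYA}{A^2-4b^2}\le\frac{q}{1+2u}-q\,E_\varepsilon\frac YA .
\]
We have $E_\varepsilon Y=\nu$ and $E_\varepsilon Y^2\le\nu^2+2\nu$. The Cauchy--Schwarz inequality and $2q\le u$ give
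\[
E_\varepsilon\frac YA\ge\frac{\nu^2}{E_\varepsilon(YA)}\ge\frac{\nu}{2+3u+2q}\ge\frac{\nu}{2(1+2u)} .
\]
The first assertion follows, since $\nu-2=m\ge\nu/3$.

Next, $E_\varepsilon e^{tb}\le e^{t^2q/2}$. The decoupling inequality \cite[Theorem 6.1.1 and Remark 6.1.3]{V} states that $E_\varepsilon F(\sum_{j\ne l}\Pi_{jl}\varepsilon_j\varepsilon_l)\le E_\varepsilon F(4\varepsilon^\top\Pi\wt\varepsilon)$ for convex $F$ and an independent copy $\wt\varepsilon$. Take $F(y)=e^{ty}$ and replace both sign vectors by standard Gaussian vectors, using $\cosh y\le e^{y^2/2}$. This gives $E_\varepsilon e^{t(Y-\nu)}\le(1-16t^2)^{-\nu/2}$ for $|t|<1/4$. Since
\[
4\nu(\omega-E_\varepsilon\omega)=\frac{4\nu b}{1+u}-2\delta(Y-\nu),
\]
the Cauchy--Schwarz inequality yields $E_\varepsilon e^{4\lambda\nu(\omega-E_\varepsilon\omega)}\le e^{C\lambda^2\nu\delta}$ for $|\lambda|\le1/32$. The map $\omega\mapsto\omega/(1-\omega)$ is $4$-Lipschitz on $(-\infty,1/2]$. With an independent copy $(\wt g,\wt\omega)$,
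\[
E_\varepsilon e^{\lambda\nu(g-E_\varepsilon g)}\le E_\varepsilon\cosh\bigl(\lambda\nu(g-\wt g)\bigr)\le E_\varepsilon\cosh\bigl(4\lambda\nu(\omega-\wt\omega)\bigr)\le e^{2C\lambda^2\nu\delta}.
\]
Choose $\lambda\in(0,1/32]$ with $2C\lambda\le1/24$.
\end{proof}

The next lemma makes such bounds uniform in $v$. Some care is needed, because the level sets of a truncated quadratic loss can have arbitrarily long spikes. For a vector $a$ put
\[
\delta(a)=\frac{|a|^2}{1+|a|^2},\qquad\cP(a)=\frac1{1+|a|^2}\begin{pmatrix}1&a^\top\\a&aa^\top\end{pmatrix}.
\]
We use Warren's theorem \cite{Warren} in the form given in \cite{GJ}: $M\ge p$ real polynomials of degree at most $2$ in $p$ variables have at most $(16eM/p)^p$ sign patterns in $\{-1,0,1\}^M$.

\begin{lemma}\label{LemUnif}
Let $n\ge p+2$, and let $A_1,\dots,A_k$ be fixed matrices of rank $p$ with $p$ columns and at most $n$ rows. Let $1\le s\le n$, $0<c\le1$ and $B\ge1$. Let $(f_i,\xi_i)$ be independent pairs of a random function and a centered random vector with $|\xi_i|\le B$, such that
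\begin{itemize}
\item[(a)] $E\exp\{sf_i(A_iv)\}\le\exp\{-cs\,\delta(A_iv)\}$ for all $v$;
\item[(b)] $|f_i(a)-f_i(\wt a)|$ is at most $B$ times the largest absolute entry of $\cP(a)-\cP(\wt a)$;
\item[(c)] $|f_i(a)-f_i(\wt a)-\xi_i^\top(a-\wt a)|\le B(|a|+|\wt a|)\,|a-\wt a|$ if $|a|,|\wt a|\le1$.
\end{itemize}
Then, with probability at least $1-e^{-x}$, for all $v\in\R^p$,
\[
s\sum_if_i(A_iv)\le-\frac{cs}4\sum_i\delta(A_iv)+C_c\bigl(p\log(nB)+x\bigr),
\]
where $C_c$ depends only on $c$.
\end{lemma}

\begin{proof}
For $j\ge1$ let $V_j=\{v:j-1\le s\sum_i\delta(A_iv)<j\}$. On $V_j$ we have $\sum_i\min\{1,|A_iv|^2\}\le2j$. Fix $j$, and let $\cH$ be the set of $i$ such that $|A_iv_i|>1$ for some $v_i\in V_j$. We claim that
\begin{equation}\label{heavy}
|\cH|\le16pj .
\end{equation}
Form a random set $S$ by including each index independently with probability $1/(4j)$, and put $H_S=\sum_{l\in S}A_l^\top A_l$. Let $i\in\cH$ and condition on $i\in S$. By Markov's inequality, $\sum_{l\in S\setminus\{i\}}\min\{1,|A_lv_i|^2\}<1$ with probability at least $1/2$. In that case no term is truncated, and
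\[
\tr(A_iH_S^{-1}A_i^\top)\ge\frac{|A_iv_i|^2}{v_i^\top H_Sv_i}>\frac12 .
\]
The sum of these traces over $i\in S$ is at most $p$. Taking expectations gives $|\cH|/(16j)\le p$, which is (\ref{heavy}).

Put $\rho=c/(100n^2Bj)$ and $H=\sum_{i\notin\cH}A_i^\top A_i$. If every index lies in $\cH$, the terms involving $H$ below are omitted. We partition $V_j$ twice. First, $V_j$ lies in the ellipsoid $\{v^\top Hv\le2j\}$, which splits into at most $(C\sqrt j/\rho)^p$ sets of diameter at most $\rho$ in the norm $|H^{1/2}\cdot|$. Second, for each $i\in\cH$ we compare each entry of $\cP(A_iv)$ with each multiple of $\rho$ in $[-1,1]$. Every comparison is the sign of a quadratic polynomial in $v$. By (\ref{heavy}) and Warren's theorem, the common refinement has at most $(CnBj/c)^{Cp}$ cells. Choose a point $v_0$ in each nonempty cell.

Put $\zeta=H^{-1/2}\sum_{i\notin\cH}A_i^\top\xi_i$. For $v$ in the cell of $v_0$, apply (b) to $i\in\cH$, and (c) with the Cauchy--Schwarz inequality to the other indices. This gives
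\[
s\Bigl|\sum_i\bigl(f_i(A_iv)-f_i(A_iv_0)\bigr)\Bigr|\le sB\rho\bigl(16pj+2\sqrt{2j}\bigr)+s\rho|\zeta|\le1+s\rho|\zeta| .
\]
Let $y>0$. Each coordinate of $\zeta$ is a sum of independent centered variables whose bounds have sum of squares $B^2$. By Hoeffding's inequality, $|\zeta|\le\sqrt p\,B(j+y)$ except with probability $2pe^{-(j+y)^2/2}\le4pe^{-j-y}$, and then $s\rho|\zeta|\le c(j+y)/4$. By (a) and Markov's inequality, each $v_0$ satisfies $s\sum_if_i(A_iv_0)\le-cj/2+y$ except with probability $e^{1-cj/2-y}$. Outside these events,
\[
s\sum_if_i(A_iv)\le-cj/4+2y+1\qquad\text{for all }v\in V_j .
\]
Since $p\le n$, the exceptional events for all $j$ have total probability at most
\[
e^{-y}\sum_{j\ge1}\Bigl((CnBj/c)^{Cp}e^{1-cj/2}+4pe^{-j}\Bigr)\le e^{-y}(nB)^{C_cp}.
\]
Take $y=x+C_c\,p\log(nB)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThOracle}]
(i) Condition on the $U_i$. Put $A_i=\sqrt\nu\,U_iW_i^{-1}$, so that $|A_iv|^2=\nu v^\top W_i^{-1}v$, and let $D(v)=\sum_i\delta(A_iv)$. With $Q_i=U_iW_i^{-1}U_i^\top$, define for $a\in\R^n$
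\[
\omega_i(a)=\frac{2\nu^{-1/2}\varepsilon_i^\top a-\nu^{-1}(\varepsilon_i^\top a)^2-\nu^{-1}|a|^2\,\varepsilon_i^\top(I-Q_i)\varepsilon_i}{2(1+|a|^2)}\le\frac12,\qquad f_i=\frac{\lambda\omega_i}{1-\omega_i}.
\]
By (\ref{gform}), $f_i(A_iv)=\lambda g_i(0,v)$. Lemma~\ref{LemPoint} gives (a) with $s=\nu$ and $c=\lambda/24$. The function $\omega_i$ is linear in the entries of $\cP(a)$, and the absolute coefficients sum to at most $Cn^2$. On the unit ball its first and second derivatives have norm at most $Cn$. So (b) and (c) hold with $B=Cn^2$ and $\xi_i=\nabla f_i(0)=\lambda\varepsilon_i/\sqrt\nu$. By Lemma~\ref{LemUnif}, with probability at least $1-e^{-x}$,
\[
\nu G(0,v)\le-\nu D(v)/96+y\quad\text{for all }v,\qquad y=C(p\log n+x).
\]
On this event, antisymmetry and (\ref{defest}) give
\[
\nu D(\Delta)/96-y\le\nu G(\wt\mu,0)\le\nu\sup_vG(0,v)+1\le y+1 .
\]
Hence
\begin{equation}\label{Dbound}
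\nu\sum_i\min\{1,\nu\Delta^\top W_i^{-1}\Delta\}\le2\nu D(\Delta)\le C(p\log n+x),
\end{equation}
which implies (i).

For (ii) and (iii) we apply Lemma~\ref{LemUnif} again, now without conditioning. Let $\wt W_i=\Sigma_i^{-1/2}W_i\Sigma_i^{-1/2}$, $\xi_i=0$ and $f_i(a)=-\min\{1,a^\top M_ia/(1+|a|^2)\}$, where
\[
\begin{array}{llll}
\text{for (ii):}&s=1,&A_i=mn^{-1/2}\Sigma_i^{-1/2},&M_i=(\wt W_i/n+I)^{-1},\\[2pt]
\text{for (iii):}&s=\nu,&A_i=\Sigma_i^{-1/2},&M_i=\nu(\wt W_i+I/n)^{-1}.
\end{array}
\]
In both cases $\|M_i\|\le n^2$, so (b) and (c) hold with $B=Cn^4$. In both cases also $-sf_i(A_iv)\le\nu\min\{1,\nu v^\top W_i^{-1}v\}$. Suppose that (a) holds with an absolute $c$. Then the lemma and (\ref{Dbound}) give $s\sum_i\delta(A_i\Delta)\le C(p\log n+x)$ with probability at least $1-2e^{-x}$. Replacing $x$ by $x+\log2$ proves the assertions. It remains to check (a). Let $o$ be a unit vector and $a=|a|o$.

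In case (ii), $E(o^\top M_io)\ge E(1+o^\top\wt W_io/n)^{-1}\ge1/2$ and $-f_i(a)=\delta(a)\,o^\top M_io\in[0,1]$. Hence $Ee^{f_i(a)}\le1-\delta(a)/4$.

In case (iii), $\wt W_i$ is a standard Wishart matrix. Put $o_*=\wt W_i^{-1}o/(o^\top\wt W_i^{-1}o)$. Then
\[
\frac{\nu}{o^\top M_io}=\min_{y^\top o=1}y^\top(\wt W_i+I/n)y\le\frac1{o^\top\wt W_i^{-1}o}+\frac{|o_*|^2}n .
\]
The first term on the right is $\chi^2_\nu$. The quantity $|o_*|^2-1$ is the squared length of the coefficient vector when one Gaussian column is regressed on the $p-1$ others. It is distributed as a ratio $\chi^2_{p-1}/\chi^2_{\nu+1}$, and it vanishes if $p=1$. For large $C$, the bounds $\chi^2_\nu\le C\nu$, $\chi^2_{p-1}\le Cn$ and $\chi^2_{\nu+1}\ge\nu/C$ hold together except with probability at most $\pi=e^{-\nu}$. They imply $o^\top M_io\ge c_0$ for an absolute $c_0\in(0,1)$. With $t=c_0\nu\delta(a)\le\nu$ we get
\[
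Ee^{\nu f_i(a)}\le(1-\pi)e^{-t}+\pi\le e^{-t/2},
\]
where the last step uses $2\pi\le e^{-t/2}$.
\end{proof}

\section{Application to a projection of high-dimensional data}
\label{SecProj}

Theorem~\ref{ThOracle} loses constant factors. For a fixed projection $w^\top\mu$, $w\neq0$, one Newton step from $\wt\mu$ removes this loss, provided that no single source carries much of the information. That condition can be checked from the data.

\subsection{Procedure}

Fix $\eta\in(0,1)$ and $x\ge1$. Put $\kappa=(\eta/n)^{C_0}$, where $C_0$ is a sufficiently large absolute constant. For a set $\cI$ of sources let $J_\cI(\theta)=\sum_{i\in\cI}W_i(\theta)^{-1}$. Call a nonempty set $\cI$ \emph{$t$-balanced at $\theta$} if
\[
\tr\bigl(J_\cI(\theta)^{-1}W_i(\theta)^{-1}\bigr)\le t/x\qquad\text{for all }i\in\cI .
\]
A union of such sets is again $t$-balanced. The union of all of them, which may be empty, is the \emph{$t$-core at $\theta$}. It is found by starting with all sources and deleting violators one at a time.

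Let $\cI$ be the $\kappa$-core at $\wt\mu$, and put $\psi_i(\theta)=W_i(\theta)^{-1}\sum_j(X_{ij}-\theta)$. If $\cI$ is nonempty and omits at most $x$ sources, put $\wh J=J_\cI(\wt\mu)$ and
\begin{equation}\label{onestep}
\wh\mu=\wt\mu+\frac1m\wh J^{-1}\sum_{i\in\cI}\psi_i(\wt\mu),\qquad\wh d=\frac{1+\eta}m\sqrt{2x\,w^\top\wh J^{-1}w}.
\end{equation}
Otherwise put $\wh\mu=\wt\mu$ and $\wh d=\infty$.

\begin{theorem}\label{ThCover}
Let $n\ge p+2$ and assume (S) and (G). For all $k\ge1$ and $x\ge1$,
\[
P\bigl(|w^\top(\wh\mu-\mu)|>\wh d\,\bigr)\le4e^{-x}.
\]
\end{theorem}

Thus $x=\log(4/\alpha)$ gives a distribution-free interval of level $1-\alpha$. Its length is controlled by a condition of Lindeberg type.

\begin{theorem}\label{ThLength}
Let $n\ge p+2$, assume (S) and (G), and suppose that $J=\sum_iE(W_i^{-1})$ is finite. Put $\ell_i=\tr(J^{-1}W_i^{-1})$. If $x\ge1$ and
\[
\Lambda=\sum_{i=1}^kE\bigl(\ell_i\min\{1,x\ell_i\}\bigr)\le\kappa^3,
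\]
then, with probability at least $1-2e^{-x}$,
\[
\wh d\le\frac{1+2\eta}m\sqrt{2x\,w^\top J^{-1}w}.
\]
\end{theorem}

\begin{remark}
For Gaussian sources $J=K/m$, with $K$ as in Remark~\ref{RemShare}. The bound becomes $(1+2\eta)(2x\,w^\top K^{-1}w/m)^{1/2}$. Since $2\log(4/\alpha)\sim\Phi^{-1}(1-\alpha/2)^2$ as $\alpha\to0$, this is asymptotically $1+2\eta$ times the half-width of the GLS interval with $m$ observations per source.

Here $\ell_i$ is a sum of variables distributed as $m/\chi^2_\nu$, with nonnegative weights of total $\tr(K^{-1}\Sigma_i^{-1})\le ph$. These variables have uniformly bounded moments of order $5/4$, so $\Lambda\le x^{1/4}\sum_iE\ell_i^{5/4}\le Cp\,(pxh)^{1/4}$. It therefore suffices that $xh$ is below a fixed power of $\eta/n$. In particular, $p$ may grow with $k$.
\end{remark}

\subsection{Proofs}

Let $\mu=0$ and $\Delta=\wt\mu$. We write $C_n$ for constants bounded by a fixed power of $n$ which does not depend on $C_0$. By the choice of $C_0$, each quantity $C_n\sqrt\kappa$ below is as small a fraction of $\eta$ as needed. Let $\mathcal E$ be the event in Theorem~\ref{ThOracle}(i).

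\begin{lemma}\label{LemTransfer}
On $\mathcal E$, suppose that $\mathcal B$ is $t$-balanced at one of the points $\theta\in\{0,\wt\mu\}$, where $t\le2\kappa$. Then $\Delta^\top J_{\mathcal B}(\theta)\Delta\le C_nx$, and for $i\in\mathcal B$,
\[
\Delta^\top W_i(\theta)^{-1}\Delta\le C_n\kappa,\qquad(1-C_n\sqrt\kappa)W_i\preceq W_i(\wt\mu)\preceq(1+C_n\sqrt\kappa)W_i .
\]
In particular, $\mathcal B$ is $2t$-balanced at the other point.
\end{lemma}

\begin{proof}
Let $\{\theta,\vartheta\}=\{0,\wt\mu\}$ and $q_i(\theta)=\Delta^\top W_i(\theta)^{-1}\Delta$. For every vector $y$, the triangle inequality gives
\begin{equation}\label{compare}
\Bigl|\sqrt{y^\top W_i(\vartheta)y}-\sqrt{y^\top W_i(\theta)y}\Bigr|\le\sqrt n\,|y^\top\Delta|\le\sqrt{nq_i(\theta)}\,\sqrt{y^\top W_i(\theta)y}.
\end{equation}
If $nq_i(0)\le1/4$, this implies $q_i(\wt\mu)\le4q_i(0)$. So $\min\{1,q_i(\wt\mu)\}\le4n\min\{1,q_i(0)\}$ in all cases. On $\mathcal E$ we therefore have $\sum_i\min\{1,q_i(\theta)\}\le C_nx$ at both points.

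Now apply (\ref{share}) to $\mathcal B$ with $h=t/x$. Since $x/t>C_nx$, we get $\sum_{i\in\mathcal B}q_i(\theta)\le C_nx$, and hence $q_i(\theta)\le C_n\kappa$ for $i\in\mathcal B$. The remaining assertions follow from (\ref{compare}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThCover}]
Let $\cI_0$ be the $2\kappa$-core at $0$. It depends only on the $U_i$, on which we condition. On $\mathcal E\cap\{\wh d<\infty\}$, Lemma~\ref{LemTransfer} shows that $\cI\subset\cI_0$, and $|\cI_0\setminus\cI|\le x$. So we may assume that $\cI_0$ is nonempty. Choose coordinates in which $J_{\cI_0}(0)=I$. The numbers $l_i=\tr W_i^{-1}$, $i\in\cI_0$, then satisfy $l_i\le2\kappa/x$ and $\sum l_i=p$.

Put $S_i=\sum_j\varepsilon_{ij}U_{ij}$. Then $S_i^\top W_i^{-1}S_i\le n$ and $E_\varepsilon S_iS_i^\top=W_i$. Differentiation shows that the Jacobian of $\psi_i$ at $0$ is $-H_i$, where
\[
H_i=(n-S_i^\top W_i^{-1}S_i)W_i^{-1}-W_i^{-1}S_iS_i^\top W_i^{-1},\qquad E_\varepsilon H_i=mW_i^{-1},\qquad\|H_i\|\le nl_i .
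\]
Let $\Psi=\sum_{i\in\cI_0}\psi_i(0)$. For each vector $y$, the variable $y^\top\Psi$ is a linear combination of the signs with variance $|y|^2$. Also, $\sum_{i\in\cI_0}l_i^2\le2p\kappa/x$. Hoeffding's inequality shows that
\begin{equation}\label{ev1}
|w^\top\Psi|\le|w|\sqrt{2x}
\end{equation}
except with probability $2e^{-x}$. Applied to each entry, it also shows that
\begin{equation}\label{ev2}
|\Psi|\le C_n\sqrt x,\qquad\Bigl\|\sum_{i\in\cI_0}H_i-mI\Bigr\|\le C_n\sqrt\kappa
\end{equation}
except with probability $e^{-x}$.

Suppose that $\mathcal E$, $\wh d<\infty$, (\ref{ev1}) and (\ref{ev2}) all hold. Lemma~\ref{LemTransfer} for $\cI_0$ gives $|\Delta|^2\le C_nx$, and $q_i=\Delta^\top W_i^{-1}\Delta\le1/(4n)$ for $i\in\cI_0$. In coordinates where $W_i=I$, we have $|S_i|^2\le n$, and $W_i(\theta)\succeq I/4$ on the ball $n|\theta|^2\le1/4$. So the second derivatives of $\psi_i$ are bounded by $C_n$ on that ball. Transforming back, we get
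\[
|\psi_i(\wt\mu)-\psi_i(0)+H_i\Delta|\le C_n\sqrt{l_i}\,q_i .
\]
The sum of these remainders over $\cI_0$ is at most $C_n\sqrt{\kappa/x}\,|\Delta|^2\le C_n\sqrt{\kappa x}$. Further, $|\psi_i(\wt\mu)|^2\le n\tr W_i(\wt\mu)^{-1}\le2nl_i$, so the sources in $\cI_0\setminus\cI$ contribute at most $C_n\sqrt{\kappa x}$ to the score. They contribute at most $2\kappa$ to the trace of $J_{\cI_0}(0)$. Therefore
\[
\Bigl|\sum_{i\in\cI}\psi_i(\wt\mu)-\Psi+m\Delta\Bigr|\le C_n\sqrt{\kappa x},\qquad\|\wh J-I\|\le C_n\sqrt\kappa .
\]
Inserting this in (\ref{onestep}) gives $|\wh\mu-\Psi/m|\le C_n\sqrt{\kappa x}$. By (\ref{ev1}),
\[
|w^\top\wh\mu|\le(1+C_n\sqrt\kappa)\,|w|\sqrt{2x}/m\le\wh d .
\]
The excluded events have total probability at most $4e^{-x}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThLength}]
Choose coordinates with $J=I$, and let $\mathcal B=\{i:x\ell_i\le\kappa/4\}$. The number of sources outside $\mathcal B$ is a sum of independent indicators with mean at most $16x\Lambda/\kappa^2\le16\kappa x$. By Chernoff's inequality, it exceeds $x$ with probability at most $(16e\kappa)^x\le e^{-x}/2$.

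Next, $\|EJ_{\mathcal B}(0)-I\|\le4\Lambda/\kappa\le4\kappa^2$. Each entry of $J_{\mathcal B}(0)$ is a sum of independent terms bounded by $\kappa/(4x)$, with total variance at most $\Lambda/x$. By Bernstein's inequality, all entries are within $\sqrt\kappa$ of their means except with probability $2p^2e^{-x/\sqrt\kappa}\le e^{-x}/2$. In that case $\|J_{\mathcal B}(0)-I\|\le C_n\sqrt\kappa\le1/2$, so $\mathcal B$ is $(\kappa/2)$-balanced at $0$.

If $\mathcal E$ holds as well, then $\mathcal B$ is $\kappa$-balanced at $\wt\mu$ by Lemma~\ref{LemTransfer}. Hence $\cI\supset\mathcal B$, the core omits at most $x$ sources, and $\wh J\succeq J_{\mathcal B}(\wt\mu)\succeq(1-C_n\sqrt\kappa)I$. The assertion follows from (\ref{onestep}).
\end{proof}

\section{Fixed-width intervals and the price of unknown covariances}
\label{SecFW}

Suppose now that an unlimited sequence of sources can be queried in batches, each source returning its $n$ observations.

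\subsection{Fixed-width interval under high-confidence asymptotics}

\noindent
\textbf{Preparations:} Choose $w\neq0$, the half-width $d$, the level $1-\alpha$ and $\eta\in(0,1)$. For $r\ge1$ put $x_r=\log(2^{r+2}/\alpha)$ and $k_r=\lceil(1+\eta)^rx_r\rceil$.

\smallskip\noindent
\textbf{Stage $r$:} Query sources until there are $k_r$ of them. Compute $\wh\mu$ and $\wh d$ as in Section~\ref{SecProj} with $x=x_r$. If $\wh d\le d$, stop with $N=k_r$.

\smallskip\noindent
\textbf{Solution:} Report $I_N=[w^\top\wh\mu-d,\;w^\top\wh\mu+d]$.

\medskip
For the efficiency statements we need one more assumption.

\medskip\noindent
\textbf{Assumption (P):} The samples are identically distributed, and $\Omega=E(W_1^{-1})$ is finite.

\medskip
By a \emph{population} we mean the following model. Each source independently draws a law which is symmetric about $\mu$ and has a positive definite covariance matrix $\Sigma_i$, and it then draws $n$ i.i.d.\ observations from that law. The matrix $K_0=E(\Sigma_1^{-1})$ is assumed finite. The population is \emph{Gaussian} if all drawn laws are Gaussian. Jensen's inequality gives $\Omega\succeq K_0/n$. Gaussian populations with $m\ge1$ satisfy (S), (G) and (P) with $\Omega=K_0/m$.

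If each source supplied $\gamma$ observations together with its covariance matrix, the normal approximation to GLS would call for
\[
N^*(\gamma)=\frac{\Phi^{-1}(1-\alpha/2)^2\;w^\top K_0^{-1}w}{\gamma\,d^2}
\]
sources. The known-covariance benchmark is thus $N^*(n)$, and a procedure which uses $N^*(\gamma)$ sources has efficiency $\gamma/n$.

\begin{theorem}\label{ThFW}
Let $n\ge p+2$ and assume (S) and (G).
\begin{itemize}
\item[(i)] For all $d>0$ and $\alpha\in(0,1)$, we have $P(N<\infty,\ w^\top\mu\notin I_N)\le\alpha$.
\item[(ii)] Assume also (P). Then $N<\infty$ almost surely, and for each $d$ the expected number of stages is bounded in $\alpha$. There is $d_0>0$, depending on $\eta$, $w$ and the law of a sample, such that for every fixed $d\le d_0$,
\[
\limsup_{\alpha\to0}\frac{E(N)}{\log(1/\alpha)}\le(1+2\eta)^3\,\frac{2\,w^\top\Omega^{-1}w}{m^2d^2}.
\]
In particular, $\limsup_{\alpha\to0}E(N)/N^*(\gamma)\le(1+2\eta)^3$ holds with $\gamma=m$ for every Gaussian population, and with $\gamma=m^2/n$ for every population satisfying (G) and (P).
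\end{itemize}
\end{theorem}

\begin{remark}
Assumption (G) and the finiteness of $\Omega$ can be enforced by adding independent $N(0,\epsilon^2I)$ noise to all observations, which replaces $\Sigma_i$ by $\Sigma_i+\epsilon^2I$. Indeed, the reciprocal of a diagonal entry of $W_i^{-1}$ is then conditionally $\epsilon^2$ times a noncentral $\chi^2_\nu$ variable, so the entry has mean at most $1/(m\epsilon^2)$.
\end{remark}

\subsection{Lower bounds}

A \emph{sequential procedure} consists of a stopping time $N$ for the sequence of samples and an interval $I_N$ of length $2d$ determined by the first $N$ samples. It may be randomized and may know the population up to the shift $\mu$. It has \emph{level} $\alpha$ if $P_\mu(N<\infty,\ w^\top\mu\notin I_N)\le\alpha$ for every $\mu$.

\begin{theorem}\label{ThLower}
Let $n,p\ge1$ and $w\ne0$. In each of the following cases there is a population of the stated kind:
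\begin{itemize}
\item[(i)] $\gamma>\max(m,0)$, and the population is Gaussian;
\item[(ii)] $m\ge1$ and $\gamma>(m+C\sqrt m)^2/n$ with an absolute constant $C$, and the population satisfies (G) and (P);
\end{itemize}
and there is $d_0>0$, such that for every fixed $d\le d_0$, every family of sequential procedures of level $\alpha$ and every $\mu$,
\[
P_\mu\bigl(N\ge N^*(\gamma)\bigr)\to1\qquad\text{as }\alpha\to0 .
\]
\end{theorem}

Since $\eta$ is arbitrary in Theorem~\ref{ThFW}, the best efficiency which can be guaranteed is $\max(m,0)/n$ over Gaussian populations. Over all populations with (G) and (P), and for $m\ge1$, it lies between $(m/n)^2$ and $(1+C/\sqrt m)^2(m/n)^2$.

The proofs explain both values. An unknown regression of the coordinate of interest on the other coordinates absorbs $p-1$ observations, and an unknown residual scale absorbs two more. Without normality, the residual variance can in addition be concentrated on the observations which are not absorbed. This costs a second factor of about $m/n$.

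\subsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{ThFW}]
By Theorem~\ref{ThCover}, the probability in (i) is at most $\sum_r4e^{-x_r}=\alpha$.

For (ii) put $\ell=\tr(\Omega^{-1}W_1^{-1})$, which has mean $p$. With $k$ sources, $J=k\Omega$ and $\Lambda=E(\ell\min\{1,x\ell/k\})$. By dominated convergence there is $B\ge1$ such that $\Lambda\le\kappa^3$ whenever $k\ge Bx$. Put
\[
A=2(1+2\eta)^2\,w^\top\Omega^{-1}w/(m^2d^2),
\]
and let $r_0\ge1$ be the least integer with $(1+\eta)^{r_0}\ge\max(A,B)$. It does not depend on $\alpha$. For $r\ge r_0$, Theorem~\ref{ThLength} gives $P(N>k_r)\le2e^{-x_r}\le\alpha2^{-r}$. So $N$ is finite, the expected number of stages is at most $r_0+1$, and
\[
E(N)\le k_{r_0}+\alpha\sum_{r\ge r_0}2^{-r}k_{r+1}=\bigl((1+\eta)^{r_0}+o(1)\bigr)\log(1/\alpha).
\]
If $d$ is so small that $A\ge B$, then $(1+\eta)^{r_0}\le(1+\eta)A$. The last assertion follows from $\Phi^{-1}(1-\alpha/2)^2\sim2\log(1/\alpha)$.
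\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThLower}]
By an affine change of coordinates we may take $\mu=0$ and $w=e_1$, the first unit vector. Let $P_\theta$ be the law of one sample when the mean is $\theta e_1$, and let $\mathrm{KL}(\theta)=E_0\log(dP_0/dP_\theta)$. It suffices to find a population with
\begin{equation}\label{goal}
e_1^\top K_0^{-1}e_1\cdot\limsup_{\theta\to0}\frac{2\,\mathrm{KL}(\theta)}{\theta^2}<\gamma .
\end{equation}
To see this, put $L=\log(1/\alpha)\ge\Phi^{-1}(1-\alpha/2)^2/2$ and $k=\lfloor N^*(\gamma)\rfloor$. By (\ref{goal}) there are $\epsilon,d_0>0$ such that $k\,\mathrm{KL}(\pm\theta)\le(1-2\epsilon)L$ for $\theta=(1+\epsilon)d$ and $d\le d_0$. An interval of length $2d$ misses $\theta$ or $-\theta$. So $\{N\le k\}$ is the union of the events $B_\pm=\{N\le k,\ \pm\theta\notin I_N\}$. They depend on the data only through the first $k$ samples, and $P_{\pm\theta}(B_\pm)\le\alpha$. Let $L_\pm$ be the log-likelihood ratio of $P_0$ to $P_{\pm\theta}$ for these samples. Then
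\[
P_0(B_\pm)\le\alpha e^{(1-\epsilon)L}+P_0\bigl(L_\pm>(1-\epsilon)L\bigr)\to0
\]
by the law of large numbers, which proves the assertion.

Write an observation as $(Y_j,Z_j)\in\R\times\R^{p-1}$. Let $Y\in\R^n$ and the $n\times(p-1)$ matrix $Z$ collect one sample, and let $\one$ be the vector of ones. Below, $\beta\in\R^{p-1}$ and $\xi\in\R^n$ are standard Gaussian vectors, independent of each other and of the other random inputs. For $p=1$, all terms involving $Z$ or $\beta$ are absent.

\medskip
(i) Observations can be discarded, and $N^*(\gamma)$ does not depend on $n$. So we may assume $n\ge p+1$, that is, $m\ge0$. Fix $T>1$ and $b>0$. A source draws $\beta$ and a variable $t$ which is uniform on $[1,T]$. It then observes a standard Gaussian matrix $Z$ and
\[
Y=bZ\beta+\sqrt t\,\xi .
\]
The first row of its inverse covariance matrix is $(1,-b\beta^\top)/t$. Hence $K_0$ is finite and block diagonal, and $e_1^\top K_0^{-1}e_1=1/E(1/t)$.

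Given $Z$ and $t$, the vector $Y$ is centered Gaussian with precision matrix $\Gamma_t=(tI+b^2ZZ^\top)^{-1}\preceq I$. Let $f$ be the density of $Y$ given $Z$, and put $\varphi(\theta)=-\log f(Y-\theta\one)$. Then $\varphi''(\theta)$ is a posterior mean of $\one^\top\Gamma_t\one$ minus a posterior variance of $\one^\top\Gamma_t(Y-\theta\one)$. Hence $\varphi''\le n$. Since $E((\one^\top\Gamma_tY)^2\mid t,Z)=\one^\top\Gamma_t\one$, we also have
\[
E\varphi''(0)=E(S_b^2),\qquad S_b=E(\one^\top\Gamma_tY\mid Y,Z).
\]
By symmetry $E\varphi'(0)=0$. Fatou's lemma, applied to $(\varphi(\theta)-\varphi(0)-\theta\varphi'(0))/\theta^2\le n/2$, gives $\limsup_{\theta\to0}2\,\mathrm{KL}(\theta)/\theta^2\le E(S_b^2)$.

Let $\Pi$ project onto the orthogonal complement of the columns of $Z$. It has rank $\nu$. Put $Y_*=\sqrt t\,\Pi\xi$. The singular value decomposition of $Z$ shows that $|\Gamma_sY|\le\sqrt T|\xi|+|\beta|$ for $s\in[1,T]$. It also shows that, as $b\to\infty$ and uniformly in $s\in[1,T]$,
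\[
\Gamma_sY\to Y_*/s,\qquad Y^\top\Gamma_sY\to|Y_*|^2/s+|\beta|^2,\qquad\det\Gamma_s/\det\Gamma_1\to s^{-\nu}.
\]
By dominated convergence, $S_b\to(\one^\top Y_*)\,\tau(|Y_*|^2)$ in $L^2$, where
\[
\tau(r)=\frac{\int_1^Ts^{-1-\nu/2}e^{-r/(2s)}\,ds}{\int_1^Ts^{-\nu/2}e^{-r/(2s)}\,ds}=E\bigl(1/t\bigm||Y_*|^2=r\bigr).
\]
Given $Z$, the direction of $Y_*$ is uniform in the range of $\Pi$ and independent of $|Y_*|^2=t\chi^2_\nu$. Also $E|\Pi\one|^2=\nu$, because the rows of $Z$ have independent signs. Therefore
\[
\lim_{b\to\infty}E(S_b^2)=E\bigl(|Y_*|^2\tau(|Y_*|^2)^2\bigr)=E\bigl(t^{-1}|Y_*|^2\tau(|Y_*|^2)\bigr).
\]

The substitution $y=r/s$ shows that $r\tau(r)$ is the mean of the density proportional to $y^{m/2-1}e^{-y/2}$ on $[r/T,r]$. It is thus at most $\bar y(r/T)$, where $\bar y(r)$ is the corresponding mean on $[r,\infty)$. The function $\bar y$ is increasing, grows at most linearly, and tends to $m$ as $r\downarrow0$. This includes $m=0$, where the normalizing integral diverges. Consequently
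\[
\frac{\lim_bE(S_b^2)}{E(1/t)}\le\frac1{\log T}\int_{1/T}^1E\,\bar y(r\chi^2_\nu)\,\frac{dr}r\longrightarrow m\qquad(T\to\infty).
\]
Taking first $T$ and then $b$ large gives (\ref{goal}).

\medskip
(ii) For $u\in[0,1]$ put $f(u)=nP(\mathrm{Bin}(n-1,u)\le\nu-1)$. This is the intensity of the $\nu$ smallest among $n$ independent uniform variables. Let $F=\int_0^1\sqrt f$ and $\sigma^2(u)=\sqrt{f(u)}+\epsilon$, where $\epsilon>0$. Fix $M>0$. A source draws $\beta$ and observes
\[
Z_j=e^{MV_j}G_j,\qquad Y_j=\beta^\top Z_j+\sigma(V_j)\,\xi_j,
\]
with independent $V_j$ uniform on $[0,1]$ and $G_j\sim N(0,I_{p-1})$. Given $\beta$, these observations are i.i.d., symmetric and have a density. The density of $(\sigma(V_j)\xi_j,Z_j)$ is at most a constant times a fixed Gaussian density, and the shear by $\beta$ changes $\|W_1^{-1}\|$ by at most the factor $(1+|\beta|)^2$. So (G) and (P) hold. As in (i), $K_0$ is finite and block diagonal, and $e_1^\top K_0^{-1}e_1=\int_0^1\sigma^2=F+\epsilon$.

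Revealing the $V_j$ can only increase the divergence. With $D=\operatorname{diag}(\sigma^2(V_j))$ we obtain
\[
\frac{2\,\mathrm{KL}(\theta)}{\theta^2}\le E\,\one^\top(D+ZZ^\top)^{-1}\one=E\min_{a\in\R^{p-1}}\Bigl\{\sum_{j=1}^n\frac{(1-a^\top Z_j)^2}{\sigma^2(V_j)}+|a|^2\Bigr\}.
\]
The minimum is at most $n/\epsilon$. Choose $a$ with $a^\top Z_j=1$ for the $p-1$ indices with the largest $V_j$, and let $V_*$ be the smallest of these $V_j$. Almost surely $|a|=O(e^{-MV_*})$ as $M\to\infty$. Hence $a\to0$, and $a^\top Z_j\to0$ for the other $\nu$ indices. By Fatou's lemma, the upper limit of the right side as $M\to\infty$ is at most $\int_0^1f/\sigma^2\le F$. So (\ref{goal}) holds for every $\gamma>F^2$, if $\epsilon$ is small and $M$ is large.

Finally, if $(n-1)u=\nu-1+y$ with $y\ge0$, Chernoff's inequality gives $f(u)\le n\exp\{-y^2/(2(\nu-1+y))\}$. Therefore
\[
F\le\frac{\sqrt n}{n-1}\Bigl(\nu-1+\int_0^\infty e^{-y^2/(4(\nu-1+y))}\,dy\Bigr)\le\frac{\sqrt n\,(m+1+C\sqrt\nu)}{n-1}\le\frac{m+C\sqrt m}{\sqrt n},
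\]
where the last step uses $m\ge1$ and $n/(n-1)\le1+1/(m+1)$.
\end{proof}

\end{document}
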